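# WHEN DO MOST CONTINUOUS DESCENT METHODS FIND A GLOBAL MINIMUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive function on an infinite-dimensional Banach space which is Lipschitzian on bounded sets, satisfies the Palais–Smale condition and is path differentiable (for instance, $C^1$ or convex). We consider the continuous descent vector fields which vanish at the critical points of $f$. For each noncritical initial point, most of these fields, in the sense of Baire category, have a unique trajectory. Its limit set is an entire connected component of a sublevel set, and $f$ is constant on this component. It follows that most fields drive $f$ to its global minimum, whatever noncritical initial point is prescribed, if and only if $f$ has no spurious valleys. The critical points may be degenerate and nonisolated. If the set of critical values has empty interior, the convergence is stable under small errors which persist for all time. In finite dimensions the same results hold under two bounds on the dimension of the critical levels, neither of which can be relaxed. The exceptional set of fields need not be $\sigma$-porous.

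*2020 Mathematics Subject Classification.* 34G20, 49J52, 54E52, 58E05, 90C26.

*Key words and phrases.* Baire category, descent method, global minimum, limit set, Palais–Smale condition, spurious valley.

## 1. Introduction

Throughout, $X$ is a real Banach space and $f:X\to\mathbb R$ is Lipschitzian on each bounded set. We write
$$f^0(x,h)=\limsup_{y\to x,\ t\to0^+}\frac{f(y+th)-f(y)}{t},\qquad \Xi(x)=\inf_{\|h\|=1}f^0(x,h).$$
The set of Clarke critical points of $f$, and its part at level $c$, are
$$K=\{x\in X:\Xi(x)\ge0\},\qquad K_c=K\cap f^{-1}(c).$$

As in [2], $\mathcal A_c$ stands for the continuous maps $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ everywhere. Each of them defines a continuous descent method
$$x'(t)=Vx(t),\qquad x(0)=x_0. \tag{1.1}$$
Solutions of (1.1) will be called trajectories. We work with those methods which, like the gradient method, are at rest at critical points:
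$$\mathcal A_0=\{V\in\mathcal A_c: Vx=0\text{ for all }x\in K\}.$$

Put $\|V\|_\infty=\sup_x\|Vx\|$. The *strong* topology on $\mathcal A_0$ is that of uniform convergence on $X$, and the *weak* topology is that of uniform convergence on bounded sets. They are induced by the complete metrics $\rho_s$ and $\rho_w$ of [2]. We say that *most* $V\in\mathcal A_0$ have a property if it holds on a countable intersection of weakly open, strongly dense subsets of $\mathcal A_0$. Such an intersection is residual in both topologies. We say that $V$ *minimizes $f$ from $x_0$* if (1.1) has exactly one solution on $[0,\infty)$ and $f(x(t))\to\inf f$ along it.

For convex $f$, Reich and Zaslavski [19, 20] and Aizicovici, Reich and Zaslavski [3] showed, in several settings, that most descent methods drive $f$ to its infimum. Their conclusions for nonconvex $f$ are weaker. It is proved in [2] that, for a coercive Palais–Smale function and a so-called regular field, a bounded approximate trajectory with vanishing errors spends asymptotically all its time near $K$. Regular fields are generic under an extra condition on $\Xi$. These results do not say which critical points are approached. They leave open the basic question of which nonconvex functions are actually minimized by most descent methods.

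There is an evident obstruction. A *valley* at level $a$ is a connected component of $\{f<a\}$. Following [23, 17], we call it *spurious* if it contains no global minimizer. No descent method can leave a valley. For this reason much work has gone into excluding spurious valleys for particular functions; see [17, 22, 23].

However, the absence of spurious valleys does not make the gradient method succeed. For a Hilbert space $H\ne\{0\}$, the function
$$f_0(s,y)=s^3+s^4+\|y\|^2,\qquad (s,y)\in\mathbb R\times H, \tag{1.2}$$
has no spurious valleys, yet its gradient flow carries the half-space $s>0$ to the saddle point at the origin. Avoidance theorems accordingly require structure at the saddle points. They treat strict saddles [16], active strict saddles of nonsmooth functions [10], and saddles whose leading Taylor term is suitably nondegenerate [1]. For continuous functions, even the absence of nonglobal local minima does not guarantee a strictly decreasing path to a minimizer [14].

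We show that, under the following assumptions, spurious valleys are the only obstruction for a typical field in $\mathcal A_0$.

**B(i)** $f(x)\to\infty$ as $\|x\|\to\infty$, and $f$ satisfies the Palais–Smale condition: if $\{f(x_j)\}$ is bounded and $\liminf\Xi(x_j)\ge0$, then $\{x_j\}$ has a convergent subsequence.

**B(ii)** $f$ is *path differentiable*: $(f\circ x)'(t)=f^0(x(t),x'(t))$ almost everywhere, for every Lipschitzian curve $x$ in a finite-dimensional subspace of $X$.

**B(iii)** Either $\dim X=\infty$, or $\dim X=d\ge2$ and
$$\dim K_c\le d-2\ \text{ for all }c,\qquad \dim K_c\le d-3\ \text{ for a dense set of }c\in\mathbb R.$$
Here $\dim K_c$ is the topological dimension, and $\dim\emptyset=-1$.

Assumption B(i) is the setting of [2, Section 4]. Assumption B(ii) is a standard chain rule [5, 6]. It holds for $C^1$ functions, convex functions, Clarke regular functions and their differences, and for semialgebraic functions on $\mathbb R^d$. Assumption B(iii) imposes nothing in infinite dimensions. In $\mathbb R^d$, $d\geq 2$, it holds whenever $\dim K\le d-2$ and $f(K)$ has empty interior.

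Call a connected component of $\{f\le c\}$ a *floor* if $f\equiv c$ on it. Under B(i)–B(iii) we prove the following.

- For each $x_0\notin K$ and most $V\in\mathcal A_0$, problem (1.1) has a unique solution, and its limit set is an entire floor (Theorem 4.1).
- The function $f$ has no spurious valleys if and only if, for each $x_0\notin K$, most $V\in\mathcal A_0$ minimize $f$ from $x_0$ (Theorem 4.2).
- If $\dim X=\infty$ and a finite Radon measure is given, then most fields behave as in Theorem 4.1 from almost every noncritical point (Theorem 4.4).
- If $f(K)$ has empty interior, then approximate solutions with small errors reach a prescribed neighborhood of the floor and stay there (Theorem 4.5). In contrast with [2, Theorem 4.6], the admissible error does not depend on the time horizon.

Thus, under these assumptions, a typical trajectory passes degenerate saddles and even plateaus of nonstrict local minima, unless they form part of a floor. These are statements about typical fields. They give no rate of convergence and say nothing about a prescribed method.

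The idea of the proof is the following. Near $K$ the field is small, so a small perturbation can steer a trajectory anywhere along a component of a level set. Consider the lowest value of $f$ which can be approached by steering. Just above this value, the accessible components of level sets must lie close to $K$, since otherwise one could descend further. Each of them cuts off the valley below it, whereas a critical level does not disconnect $X$. Hence these valleys are shallow. The passage from steering to generic statements follows the scheme of Lasota and Yorke [15] and De Blasi and Myjak [11]. Floors play a role similar to that of terminal chain components for generic homeomorphisms [4].

Section 2 collects facts about level sets, and Section 3 solves the steering problem. The convergence theorems are proved in Section 4. The examples of Section 5 show that B(ii), both bounds in B(iii), and the restriction to $\mathcal A_0$ are needed, and that category cannot be replaced by porosity.

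## 2. Auxiliary results

Assumptions B(i)–B(iii) are in force in Sections 2–4. We denote open balls by $B(x,r)$.

Recall from [8] that $f^0$ is upper semicontinuous on $X\times X$ and sublinear in its second argument. Also, $|f^0(x,h)|\le L\|h\|$ if $f$ is $L$-Lipschitzian near $x$. Hence $\Xi$ is upper semicontinuous and $K$ is closed. For $x\in W^{1,1}(0,T;X)$ we have
$$(f\circ x)'(t)\le f^0(x(t),x'(t))\quad\text{for a.e. }t; \tag{2.1}$$
see [2, Section 2].

Let $U$ be a valley at level $a$. It is open, and $f=a$ on its boundary. Its *depth* is $a-\inf_Uf$. A connected subset of $\{f<a\}$ which meets $\overline U$ lies in $U$. In particular, a path which starts in $U$, and along which $f$ does not increase, stays in $U$.

**Lemma 2.1.** *Let $b\in\mathbb R$ and $r>0$.*

(a) *The set $K\cap\{f\le b\}$ is compact. If $f(y_j)\to c$ and $\operatorname{dist}(y_j,K)\to0$, then a subsequence of $\{y_j\}$ converges to a point of $K_c$.*

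(b) $\sup\{\Xi(x):f(x)\le b,\ \operatorname{dist}(x,K)\ge r\}<0$.

(c) *On each valley, $f$ attains its infimum, and it does so at a critical point.*

*Proof.* By B(i), $f$ is bounded below and has bounded sublevel sets. Parts (a) and (b) now follow directly from the Palais–Smale condition and the upper semicontinuity of $\Xi$.

For (c), apply Ekeland's principle [12] on $\overline U$. It gives a minimizing sequence $\{x_j\}$ such that $f(y)\ge f(x_j)-\|y-x_j\|/j$ for $y\in\overline U$. For large $j$ we have $x_j\in U$, so $\Xi(x_j)\ge-1/j$. A subsequence therefore converges to a minimizer of $f$ on $\overline U$. This point lies in $U$, so it is a local minimizer and hence critical. □

A *contour* at level $a$ is a connected component of $f^{-1}(a)\setminus K$. A polygonal path is *descending* if each of its directed segments $[p,q]$ satisfies $f^0(x,q-p)<0$ for all $x\in[p,q]$.

**Lemma 2.2.** *Let $z\notin K$ and $r>0$. There is an open neighborhood $N$ of $z$ with the following properties.*

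(a) *If $y,y'\in N$ and $f(y')<f(y)$, then there is a descending polygonal path from $y$ to $y'$ in $B(z,r)$.*

(b) *Every $y'\in N$ with $f(y')=f(z)$ lies on the contour through $z$.*

*Proof.* Decreasing $r$, we find $h\in X$ such that $f^0(\cdot,h)\le-1$ on $B(z,r)$. This ball misses $K$. Let $L>0$ be a Lipschitz constant of $f$ on it. For distinct $y,y'$ set
$$e=y'-y,\qquad M=L\|e\|,\qquad \pi(t,s)=y+te+sh.$$
Choose $N$ so small that $\pi$ maps the rectangle $[0,1]\times[-3M,3M]$ into $B(z,r)$ whenever $y,y'\in N$. On this rectangle $f\circ\pi$ is $M$-Lipschitzian in $t$ and decreases in $s$ at rate at least $1$.

To prove (b), take $y=z$. For each $t$, the equation $f(\pi(t,s))=f(z)$ has a unique solution $s(t)\in[-M,M]$. It is continuous in $t$, and $s(0)=s(1)=0$. This gives a path from $z$ to $y'$ within a contour.

To prove (a), call a slope $\sigma$ *good* at a point $(t,s)$ of the rectangle if
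$$f^0(\pi(t,s),e+\sigma h)<0.$$
This is an open condition on $(t,s,\sigma)$. The slope $2M$ is good everywhere. No slope $\sigma\le-M$ is good, because for such $\sigma$ and $x=\pi(t,s)$,
$$-M\le f^0(x,e)\le f^0(x,e+\sigma h)+|\sigma|f^0(x,h)\le f^0(x,e+\sigma h)-M.$$

Consider the continuous piecewise affine functions $s$ on $[0,t]$ with $s(0)=0$, each of whose slopes is at most $2M$ and is good along the corresponding closed piece of the graph. Let $u(t)$ be the infimum of their values $s(t)$, and let $u(0)=0$. By restricting such functions, or extending them with slope $2M$, we obtain
$$-M(t'-t)\le u(t')-u(t)\le2M(t'-t),\qquad 0\le t<t'\le1.$$

Suppose that $0<t<1$ and that $u'(t)$ exists and is good at $(t,u(t))$. Then some $\sigma<u'(t)$ is good on a neighborhood of this point. Extending nearly optimal functions with slope $\sigma$ gives $u(t+\tau)\le u(t)+\sigma\tau$ for small $\tau>0$, which is impossible.

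Thus the Lipschitzian curve $x(t)=\pi(t,u(t))$ satisfies $f^0(x(t),x'(t))\ge0$ almost everywhere. By B(ii),
$$f(y'+u(1)h)\ge f(y)>f(y'),$$
so $u(1)<0$. Hence one of the functions $s$ has $s(1)<0$. The path $t\mapsto\pi(t,s(t))$, followed by the segment from $y'+s(1)h$ to $y'$, is the required one. □

**Lemma 2.3.** (a) *For each $c$ and each nonempty connected open set $O\subset X$, the set $O\setminus K_c$ is nonempty and path connected.*

(b) *There is a dense set $\mathcal L\subset\mathbb R$ such that, for $a\in\mathcal L$, every continuous map $X\setminus K_a\to\mathbb C\setminus\{0\}$ has a continuous argument.*

(c) *The set $K$ is nowhere dense.*

*Proof.* First let $\dim X=d<\infty$. A set of dimension at most $d-2$ has empty interior and does not disconnect a connected open subset of $\mathbb R^d$ [13, Chapter IV]. This gives (a). If $\dim K_a\le d-3$, then Alexander duality [21, Chapter 6] gives
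$$H_1(X\setminus K_a;\mathbb Z)\cong\check H^{d-2}(K_a;\mathbb Z)=0.$$
So every homomorphism $\pi_1(X\setminus K_a)\to\mathbb Z$ is trivial, and (b) follows from the lifting criterion.

Now let $\dim X=\infty$, and let $Q\subset X$ be compact. The cone generated by $K_c-Q$ is $\sigma$-compact, so by Baire's theorem some vector $v$ lies outside it. Then
$$(Q+tv)\cap K_c=\emptyset\quad\text{for all }t>0.$$
Taking for $Q$ a point of $O$ shows that $O\setminus K_c\ne\emptyset$. Next take for $Q$ a path in $O$ between two points of $O\setminus K_c$. A small translate of it, together with two short segments, joins these points in $O\setminus K_c$. Finally, take for $Q$ a singular disc bounded by a given loop in $X\setminus K_c$. Translation along $v$ deforms the loop, within $X\setminus K_c$, into one which contracts in $Q+v$. Thus $X\setminus K_c$ is simply connected, and (b) holds with $\mathcal L=\mathbb R$.

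If $K$ contained a ball, then by B(ii) $f$ would be nondecreasing along every directed segment in it. So $f$ would be constant there, contrary to (a). This proves (c). □

The next lemma uses Eilenberg's classical method of detecting separation by maps into the circle.

**Lemma 2.4.** *Let $C$ be a contour at a level $a\in\mathcal L$. There is a continuous function $\theta:X\setminus K_a\to\mathbb R$ which vanishes exactly on $C$ and has the sign of $f-a$ on a neighborhood of $C$.*

*Proof.* By Lemma 2.2(b), the disjoint sets $C$ and $C'=f^{-1}(a)\setminus(K\cup C)$ are both closed in $X\setminus K_a$. Choose a continuous real function $\varphi$ on $X\setminus K_a$ which equals $1$ on $C$ and $-1$ on $C'$. The function $\varphi+i(f-a)$ has no zeros, and it is real and positive exactly on $C$.

Let $\theta$ be a continuous argument of this function. Since $C$ is connected, we may normalize $\theta$ to vanish on $C$. Then $\theta^{-1}(0)=C$, and $\theta$ has the sign of $f-a$ wherever $|\theta|<\pi$. □

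## 3. Steering into a shallow valley

In this section we fix $V\in\mathcal A_0$ and $\epsilon>0$, and set
$$F(x)=\{v\in X:f^0(x,v)<0,\ \|v-Vx\|<\epsilon\}.$$
The sets $F(x)$ are convex, they are empty for $x\in K$, and the graph of $F$ is open in $X\times X$.

By a *selection* we mean a field $W\in\mathcal A_0$ which is locally Lipschitzian on $X\setminus K$ and satisfies $Wx\in F(x)$ there. Every selection satisfies $\|W-V\|_\infty\le\epsilon$. The first part of the next lemma is a variant of the usual pseudo-gradient construction [7].

**Lemma 3.1.** (a) *There is a selection $W$ such that*
$$\sup\{f^0(x,Wx):f(x)\le b,\ \operatorname{dist}(x,K)\ge r\}<0\quad\text{for all }b\in\mathbb R,\ r>0. \tag{3.1}$$

(b) *Let $Y_1,\dots,Y_k$ be disjoint compact sets, and let $W_i:X\to X$ be locally Lipschitzian maps with $W_iy\in F(y)$ for $y\in Y_i$. Then some selection agrees with $W_i$ on $Y_i$ for every $i$.*

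*Proof.* (a) Put $\sigma(x)=\epsilon\min\{1,\operatorname{dist}(x,K)\}$. For $z\notin K$ choose a unit vector $h_z$ with $f^0(z,h_z)<\Xi(z)/2$, and put $v_z=Vz+\sigma(z)h_z/2$. There is an open ball $B_z$ about $z$, of radius at most $\operatorname{dist}(z,K)/2$, on which
$$f^0(x,v_z)<\sigma(z)\Xi(z)/4,\qquad\|v_z-Vx\|<\sigma(x),\qquad f(x)>f(z)-1.$$
Take a locally finite, locally Lipschitzian partition of unity $\{\varphi_z\}$ on $X\setminus K$ subordinate to these balls. Define $W=\sum\varphi_zv_z$ off $K$ and $W=0$ on $K$.

Since $\|Wx-Vx\|\le\sigma(x)$, the field $W$ is continuous on $X$, and it is a selection. If $x\in B_z$, $f(x)\le b$ and $\operatorname{dist}(x,K)\ge r$, then $f(z)\le b+1$ and $\operatorname{dist}(z,K)\ge2r/3$. So (3.1) follows from Lemma 2.1(b).

(b) Choose Lipschitzian functions $\lambda_i:X\to[0,1]$ with disjoint supports, such that $\lambda_i=1$ on $Y_i$ and $\lambda_i$ is supported in the open set $\{x:W_ix\in F(x)\}$. Then $W+\sum\lambda_i(W_i-W)$ is the required selection. □

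A continuous piecewise affine path $p:[0,T]\to X$, $T>0$, is *admissible* if the velocity of each piece belongs to $F(p(t))$ for all $t$ in the closed time interval of that piece. An admissible path avoids $K$, and $f$ strictly decreases along it. Admissible paths can be restricted and concatenated. Let $R(x)$ be the set of endpoints of admissible paths which start at $x$, and put
$$m(x)=\inf\{f(y):y\in R(x)\cup\{x\}\}.$$

**Lemma 3.2.** *If $f(y_j)\to c$ and $f(y_j)-m(y_j)\to0$, then a subsequence of $\{y_j\}$ converges to a point of $K_c$. The second hypothesis holds, in particular, if the points $y_j$ lie in valleys whose depths tend to zero.*

*Proof.* By Lemma 2.1(a), it suffices to show that $f(y)-m(y)$ is bounded away from zero on each set $\{y:f(y)\le b,\ \operatorname{dist}(y,K)\ge r\}$.

Let $W$ be as in Lemma 3.1(a). On the set where $f\le b$ and $\operatorname{dist}(\cdot,K)\ge r/2$, we have $\|Wx\|\le M$ and $f^0(x,Wx)\le-\delta$ for some $M,\delta>0$. The trajectory of $W$ from $y$ exists and stays in this set up to time $r/(2M)$. By (2.1), $f$ drops along it by at least $\delta r/(2M)$. Since the graph of $F$ is open, a sufficiently fine piecewise affine interpolation of this $C^1$ curve is admissible. Hence $f(y)-m(y)\ge\delta r/(2M)$.

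The last assertion holds because admissible paths do not leave valleys. □

**Lemma 3.3.** *Let $C$ be a contour. If $R(x)\cap C\ne\emptyset$ and $\|Vy\|\le\epsilon/2$ for all $y\in R(x)\cap C$, then $C\subset R(x)$.*

*Proof.* Let $z\in C$ lie in the closure of $R(x)\cap C$. Choose $r>0$ such that $\|Vy\|<2\epsilon/3$ on $B(z,r)$, and let $N$ be given by Lemma 2.2.

Some admissible path from $x$ ends in $N\cap C$. Shortly before its end it passes through a point $y\in N$ with $f(y)>f(z)$. Every point of $N\cap C$ can be reached from $y$ by a descending polygonal path in $B(z,r)$. Traversed with speed $\epsilon/3$, this path is admissible. Thus $N\cap C\subset R(x)$.

It follows that $R(x)\cap C$ is both open and closed in the connected set $C$. □

Let $n$ be a natural number. A continuous path $p:[0,T]\to X\setminus K$ is called *$n$-terminal* if $T\ge n$ and $p(T)$ lies in a valley $U$ of depth less than $1/n$ such that
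$$\sup_{u\in U}\operatorname{dist}\big(u,p([0,T])\big)<1/n. \tag{3.2}$$
All continuous paths on $[0,T]$ which are uniformly close enough to $p$ are then $n$-terminal, with the same valley $U$. The next proposition is the main step of the paper.

**Proposition 3.4.** *For every $x_0\notin K$ and every $n$, there is an admissible $n$-terminal path starting at $x_0$.*

*Proof.* Put $m=m(x_0)$. Since $F(x_0)\ne\emptyset$, we have $m<f(x_0)$. Choose $a_j\in\mathcal L\cap(m,f(x_0))$ with $a_j\to m$, and admissible paths $p_j$ from $x_0$ which end in $\{f<a_j\}$.

The path $p_j$ crosses the level $a_j$ at a single point $z_j$. Let $C_j$ be the contour through $z_j$, and let $U_j$ be the valley at level $a_j$ which contains the part of $p_j$ after $z_j$. Let $\theta_j$ be the function associated with $C_j$ by Lemma 2.4. It has no zeros on $U_j$ or on the part of $p_j$ before $z_j$. Both sets are connected and have $z_j$ in their closures. Therefore
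$$\theta_j(x_0)>0,\qquad\theta_j<0\ \text{ on }U_j. \tag{3.3}$$

*Step 1: the contours $C_j$ approach $K_m$.* If $y\in R(x_0)\cap C_j$, then $f(y)-m(y)\le a_j-m$. By Lemma 3.2, $K_m\ne\emptyset$ and
$$\sup\{\operatorname{dist}(y,K_m):y\in R(x_0)\cap C_j\}\to0.$$
The field $V$ is continuous and vanishes on the compact set $K_m$. Hence Lemma 3.3 applies for all large $j$, and gives
$$C_j\subset R(x_0),\qquad\|Vy\|\le\epsilon/2\ \text{ for }y\in C_j. \tag{3.4}$$
Using Lemma 2.1(a) as well, we obtain
$$\sup\{\operatorname{dist}(y,K_m):y\in C_j\cup K_{a_j}\}\to0. \tag{3.5}$$

*Step 2: if $w\notin K_m$, then $\theta_j(w)$ is defined and positive for all large $j$.* By Lemma 2.3(a), there is a path from $x_0$ to $w$ in $X\setminus K_m$. By (3.5), it misses $C_j\cup K_{a_j}$ for large $j$. Then $\theta_j$ has constant sign on it, and (3.3) proves the claim.

*Step 3: the depth of $U_j$ tends to zero.* Let $w_j\in K$ minimize $f$ on $U_j$. If the claim fails, then by Lemma 2.1(a) a subsequence of $\{w_j\}$ converges to a point $w$ with $f(w)<m$. A small ball about $w$ lies in $\{f<m\}$. For large $j$ in the subsequence this ball meets $U_j$, so it lies in $U_j$. Then $\theta_j(w)<0$ by (3.3), contrary to Step 2.

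By Lemma 3.2, it follows that
$$\sup\{\operatorname{dist}(u,K_m):u\in U_j\}\to0. \tag{3.6}$$

*Step 4: construction of the path.* The compact set $K_m$ has empty interior. So it can be covered by finitely many open balls of radius $1/(3n)$ whose centers lie outside $K_m$. By the preceding steps we can fix $j$ such that (3.4) holds, $\theta_j$ is positive at all the centers, the balls cover $U_j$, and $U_j$ has depth less than $1/n$.

Let $B_1,\dots,B_l$ be those balls which meet $U_j$. The function $\theta_j$ takes both signs on each of the connected sets $B_i\setminus K_{a_j}$. Hence there are points $q_i\in B_i\cap C_j$.

By (3.4), an admissible path leads from $x_0$ to $q_1$. Stop it shortly before its end, at a point $x_1\in B_1$. Then $q_1\in R(x_1)$, so $C_j\subset R(x_1)$ by Lemma 3.3. We can therefore head for $q_2$ and stop at a point $x_2\in B_2$ with $C_j\subset R(x_2)$. Continuing in this way, we obtain an admissible path which visits $B_1,\dots,B_l$ and then ends at $z_j$.

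Finally, append a short piece of the segment of $p_j$ which leaves $z_j$. Since $\|Vy\|<2\epsilon/3$ near $z_j$, this piece may be traversed as slowly as we wish. Thus we can make the total time at least $n$. The resulting path ends in $U_j$ and passes within $2/(3n)$ of every point of $U_j$. □

**Lemma 3.5.** *For every $x_0\notin K$ and every $n$, there are $T\geq n$ and a $C^1$ curve $q:\mathbb R\to X$ with $q(0)=x_0$ such that:*

(a) *$q$ lies in a finite-dimensional subspace, and $q'$ is bounded and Lipschitzian;*

(b) *$q'(t)\in F(q(t))$ for $t\in[0,T]$, and $q|_{[0,T]}$ is $n$-terminal;*

(c) *$q|_{[0,T]}$ is a trajectory of a selection.*

*Proof.* Take the path $p:[0,T]\to X$ of Proposition 3.4, extend its first and last pieces affinely to $\mathbb R$, and set
$$q(t)=\frac1{2\eta}\int_{t-\eta}^{t+\eta}p(s)\,ds.$$
Then (a) holds, and $q(0)=x_0$ for small $\eta>0$. The velocity of each piece of $p$ belongs to $F(y)$ for all $y$ near that piece. For $t\in[0,T]$, the vector $q'(t)$ is a convex combination of velocities of pieces which pass within $O(\eta)$ of $q(t)$. Since $F$ has convex values, (b) holds for small $\eta$.

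By upper semicontinuity, $f^0(q(t),q'(t))\le-\delta<0$ on $[0,T]$. So $f\circ q|_{[0,T]}$ has a Lipschitzian inverse, which we extend to a Lipschitzian function $\tau:\mathbb R\to[0,T]$. The map $W_1y=q'(\tau(f(y)))$ is locally Lipschitzian, and $W_1q(t)=q'(t)$ on $[0,T]$. Now (c) follows from Lemma 3.1(b) with $Y_1=q([0,T])$. □

## 4. Four convergence theorems

We first construct the set of pairs $(V,x_0)$ to which the theorems refer.

An *$n$-model* is a pair $(W,q)$, where $W\in\mathcal A_0$ is locally Lipschitzian on $X\setminus K$ and $q:[0,T]\to X$ is an $n$-terminal trajectory of $W$. For each $n$-model fix a valley $U$ as in (3.2), and fix $r\in(0,1/n)$ with the following two properties.

- The field $W$ has a Lipschitz constant $\Lambda$ on the closed $r$-neighborhood $Y$ of the compact set $q([0,T])$.
- Every continuous path on $[0,T]$ within uniform distance $r$ of $q$ is $n$-terminal with valley $U$.

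Fix also $\gamma\in(0,1/n)$ with $2\gamma(1+T)e^{\Lambda T}<r$, and set
$$\mathcal N(W,q)=\Big\{(V,x_0)\in\mathcal A_0\times X:\ \sup_{z\in Y}\|Vz-Wz\|<\gamma,\ \|x_0-q(0)\|<\gamma\Big\}.$$

Suppose that $(V,x_0)\in\mathcal N(W,q)$, $S\le T$, and $y\in W^{1,1}(0,S;X)$ satisfies
$$\|y(0)-x_0\|\le\gamma,\qquad\|y'(t)-Vy(t)\|\le\gamma\ \text{ for a.e. }t\in[0,S]. \tag{4.1}$$
As long as $\|y-q\|\le r$, we have $\|y'-q'\|\le2\gamma+\Lambda\|y-q\|$. So Gronwall's inequality gives
$$\|y(t)-q(t)\|<r,\qquad t\in[0,S]. \tag{4.2}$$

Let $\mathcal G_n$ be the union of the sets $\mathcal N(W,q)$ over all $n$-models. It is open in the product of the weak and norm topologies. Let $\mathcal D$ be the set of fields in $\mathcal A_0$ which satisfy (3.1). For fixed $b$ and $r$, the inequality in (3.1) defines a weakly open set, which is strongly dense by Lemma 3.1(a). Countably many pairs $(b,r)$ suffice, so most fields belong to $\mathcal D$. Define
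$$\mathcal G=(\mathcal D\times X)\cap\bigcap_{n=1}^\infty\mathcal G_n.$$

**Theorem 4.1.** *Assume B(i)–B(iii).*

(a) *For each $x_0\notin K$, most $V\in\mathcal A_0$ satisfy $(V,x_0)\in\mathcal G$. If $X$ is separable, then for most $V\in\mathcal A_0$ the set $\{x_0:(V,x_0)\in\mathcal G\}$ is a dense $G_\delta$ subset of $X$.*

(b) *If $(V,x_0)\in\mathcal G$, then (1.1) has a unique solution $x$ on $[0,\infty)$, and on each interval $[0,S]$. This solution avoids $K$ and has relatively compact range. Its limit set*
$$\omega=\bigcap_{T>0}\overline{x([T,\infty))}$$
*is a floor of $f$.*

*Proof.* (a) The set $\{V:(V,x_0)\in\mathcal G_n\}$ is weakly open. It is strongly dense by Lemma 3.5, because $V$ and $\epsilon$ were arbitrary in Section 3. This proves the first assertion. If $X$ is separable, apply it to the points of a countable subset of $X\setminus K$ which is dense in $X$. Such a subset exists by Lemma 2.3(c).

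(b) For each $n$ choose an $n$-model $(W_n,q_n)$ with $(V,x_0)\in\mathcal N(W_n,q_n)$. Denote its data by $T_n$, $U_n$, $\gamma_n$.

The curve $q_k$ satisfies (4.1) with $\gamma=\gamma_k<1/k$ and $S=T_k\ge k$. So for fixed $n$ and all large $k$, (4.2) gives $\|q_k-q_n\|<1/n$ on $[0,T_n]$. Hence $\{q_k\}$ converges uniformly on bounded intervals to a curve $x$. By dominated convergence,
$$x(t)=x_0+\int_0^tVx(s)\,ds.$$
By (4.2), any solution on $[0,S]$ is within $1/n$ of $q_n$ for all $n\ge S$. This proves uniqueness. Moreover, $x|_{[0,T_n]}$ is $n$-terminal with valley $U_n$. In particular, $x$ avoids $K$.

Let $c=\lim_{t\to\infty}f(x(t))$. Since $x(t)\in U_n$ for $t\ge T_n$, we have
$$|f-c|<1/n\quad\text{on }U_n. \tag{4.3}$$
By Lemma 3.2, any sequence $u_j\in U_{n_j}$ with $n_j\to\infty$ has a subsequence which converges to a point $u\in K_c$. It follows that $x$ has relatively compact range, and that $\omega$ is a nonempty compact connected subset of $K_c$.

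By (3.2), any such limit $u$ lies in the closure of the range of $x$, which is $x([0,\infty))\cup\omega$. As $x$ avoids $K$, we get $u\in\omega$. Therefore
$$\sup\{\operatorname{dist}(u,\omega):u\in U_n\}\to0. \tag{4.4}$$

Let $P$ be the component of $\{f\le c\}$ which contains $\omega$. The level of $U_n$ exceeds $c$, and $P$ meets $\overline{U_n}$. Thus $P\subset U_n$ for every $n$, and (4.4) gives $P=\omega$. Since $f\equiv c$ on $\omega$, this set is a floor. □

**Theorem 4.2.** *Assume B(i)–B(iii). The following statements are equivalent.*

(a) *The function $f$ has no spurious valleys.*

(b) *For each $x_0\notin K$, most $V\in\mathcal A_0$ minimize $f$ from $x_0$.*

(c) *From each point of a dense subset of $X$ there starts a continuous path along which $f$ is nonincreasing and tends to $\inf f$.*

*If they hold, then for every $(V,x_0)\in\mathcal G$ the field $V$ minimizes $f$ from $x_0$, and the limit set of the trajectory is a connected component of the set of global minimizers.*

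*Proof.* Assume (a), and let $(V,x_0)\in\mathcal G$. Each valley $U_n$ in the preceding proof contains a global minimizer, so $c=\inf f$ by (4.3). With Theorem 4.1, this proves (b) and the last assertion.

Statement (b) implies (c) because $K$ is nowhere dense. If (c) holds, then every valley $U$ contains one of these paths, so $\inf_Uf=\inf f$. By Lemma 2.1(c), $U$ is not spurious. □

**Corollary 4.3.** *Assume B(i)–B(iii), and let $(V,x_0)\in\mathcal G$. If the critical values of $f$ are isolated, then the limit set of the trajectory consists of local minimizers. If the critical points are isolated, then the trajectory converges to a strict local minimizer.*

*Proof.* The numbers $\min_{U_n}f$ are critical values which tend to the critical value $c$. In the first case they equal $c$ for large $n$, and $U_n$ is a neighborhood of $\omega$. In the second case $\omega$ is a single point. By (4.4), for large $n$ it is the only critical point in $U_n$, and hence the only minimizer of $f$ on $U_n$. □

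In general, convergence to a point cannot be expected. If $f$ is convex and satisfies B(i) and B(iii), then its only floor is the set of all minimizers. A typical trajectory then accumulates at every one of them.

We turn to random initial points. Here a large set of points must be steered at the same time. We use spare dimensions to keep their paths apart.

**Theorem 4.4.** *Assume B(i), B(ii) and $\dim X=\infty$. Let $\mu$ be a finite Radon measure on $X$. Then for most $V\in\mathcal A_0$, we have $(V,x_0)\in\mathcal G$ for $\mu$-almost every $x_0\in X\setminus K$.*

*Proof.* Fix $n$ and $\eta>0$. Let $\mathcal H$ be the set of those $V\in\mathcal A_0$ for which there is a compact set $Q$ with
$$\mu(X\setminus(K\cup Q))<\eta,\qquad\{V\}\times Q\subset\mathcal G_n. \tag{4.5}$$
Since $Q$ is compact, $\mathcal H$ is weakly open. It suffices to prove that $\mathcal H$ is strongly dense, for we can then intersect over all $n$ and all rational $\eta>0$.

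Fix $V$ and $\epsilon$, and define $F$ as in Section 3. For each $x\notin K$, let $q_x$ and $T_x$ be given by Lemma 3.5. Choose $r_x>0$ so small that every $C^1$ path $y$ on $[0,T_x]$ with
$$\|y-q_x\|\le3r_x,\qquad\|y'-q_x'\|\le2r_x \tag{4.6}$$
is $n$-terminal and satisfies $y'(t)\in F(y(t))$.

Since $\mu$ is Radon, there are points $x_1,\dots,x_k\notin K$ and disjoint compact sets $Q_i\subset B(x_i,r_{x_i})$ whose union $Q$ satisfies the first condition in (4.5). Write $q_i,T_i,r_i$ for the data of $x_i$. Fix $\sigma>0$ such that $\sigma T_i\le r_i$ for all $i$. Then also $\sigma\le r_i$.

Let $\delta>0$. Choose a finite-dimensional subspace $E$ which contains the curves $q_i$ and satisfies $\operatorname{dist}(x,E)\le\delta$ for all $x\in Q$. Apply Auerbach's lemma to a $k$-dimensional subspace of $X/E$, and then the Hahn–Banach theorem. This gives unit vectors $v_i\in X$ and functionals $\ell_i\in X^*$ of norm one such that
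$$\ell_i|_E=0,\qquad\ell_i(v_i)=1,\qquad\ell_i(v_j)=0\quad(j\ne i).$$
In particular, $|\ell_i|\le\delta$ on $Q$. Define Lipschitzian fields
$$W_iy=q_i'\big(\ell_i(y)/\sigma\big)+\sigma v_i.$$
For $x\in Q_i$ put $s=\ell_i(x)/\sigma$ and
$$y_x(t)=x+q_i(t+s)-q_i(s)+\sigma tv_i,\qquad t\in[0,T_i].$$
Then $\ell_i(y_x(t))=\sigma(t+s)$, so $y_x$ is the trajectory of $W_i$ from $x$. Since $|s|\le\delta/\sigma$, for small $\delta$ all these paths satisfy (4.6) with the data of $x_i$.

The compact sets $Y_i=\{y_x(t):x\in Q_i,\ 0\le t\le T_i\}$ are disjoint when $\delta$ is small. Indeed, suppose that $y_x(t)=y_{x'}(t')$ with $x\in Q_i$, $x'\in Q_j$ and $i\ne j$. Applying $\ell_i$ gives $\ell_i(x)+\sigma t=\ell_i(x')$, so $t\le2\delta/\sigma$. Similarly, $t'\le2\delta/\sigma$. The speeds of the paths are bounded independently of $\delta$, so $\|x-x'\|=O(\delta)$. For small $\delta$ this contradicts $\operatorname{dist}(Q_i,Q_j)>0$.

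By Lemma 3.1(b), some selection $W$ agrees with $W_i$ on each $Y_i$. Then $(W,y_x)$ is an $n$-model for every $x\in Q$. Thus $W\in\mathcal H$ and $\|W-V\|_\infty\le\epsilon$. □

**Theorem 4.5.** *Assume B(i)–B(iii). Let $(V,x_0)\in\mathcal G$, let $\omega$ be the floor given by Theorem 4.1, and let $\eta>0$. There are $T,\gamma>0$ such that, for every $S\ge T$, each $y\in W^{1,1}(0,S;X)$ satisfying (4.1) has $\operatorname{dist}(y(T),\omega)<\eta$. If $f(K)$ has empty interior, then $T$ and $\gamma$ can be chosen, independently of $S$, so that*
$$\operatorname{dist}(y(t),\omega)<\eta\quad\text{for all }t\in[T,S].$$

*Proof.* We use the notation of the proof of Theorem 4.1. By (4.4), there is $n$ such that $\operatorname{dist}(\cdot,\omega)<\eta$ on $U_n$. Let $a>c$ be the level of $U_n$, and choose $k$ with $c+1/k<a$. The valleys $U_k$ and $U_n$ both contain $\omega$, so $U_k\subset U_n$ by (4.3). Take $T=T_k$ and $\gamma\le\gamma_k$. Then $y(T)\in U_k$ by (4.2), which proves the first assertion.

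The set $f(K)$ is closed by Lemma 2.1(a). If it has empty interior, choose $b<b'$ such that $[b,b']\subset(c+1/k,a)$ misses $f(K)$. By the same lemma, the bounded set $Z=\{b\le f\le b'\}$ has positive distance from $K$. Since $V\in\mathcal D$, we have $f^0(z,Vz)\le-\delta<0$ on $Z$.

Let $L$ be a Lipschitz constant of $f$ near $Z$, and require also that $\gamma\le\delta/L$. By (2.1),
$$(f\circ y)'(t)\le-\delta+L\gamma\le0\quad\text{for a.e. }t\text{ with }y(t)\in Z.$$
As $f(y(T))<b$, we conclude that $f(y(t))\le b<a$ on $[T,S]$. Hence $y$ stays in $U_n$. □

## 5. Four examples

We shall use the following remark repeatedly. Suppose that a trajectory of $V\in\mathcal A_0$ from $x_0$ reaches a critical point which is not a global minimizer. It can then be continued as a constant, so $V$ does not minimize $f$ from $x_0$.

**Example 5.1.** *For each $d\ge2$, Theorem 4.2 becomes false in $\mathbb R^d$ if either bound in B(iii) is increased by one.*

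For the first bound take $f(x)=(\|x\|^2-1)^3$, with the Euclidean norm. This function has two critical values and no spurious valleys. The unit sphere is critical, so no $V\in\mathcal A_0$ minimizes $f$ from a point outside the unit ball.

For the second bound we construct a function satisfying B(i) and B(ii), with $\dim K\le d-2$ and no spurious valleys, for which every $V\in\mathcal A_0$ fails on a fixed open set. As in Whitney's example [24], its critical values fill an interval.

We use the following self-affine set, which belongs to a family studied in [18]:
$$\Gamma=\Big\{\Big(\sum_{k\ge1}e_k2^{-k},\ \sum_{k\ge1}e_k(2/3)^k\Big):e_k\in\{0,1\}\Big\}.$$
Two digit sequences have the same first coordinate only if, from some place $k$ on, they read $1000\ldots$ and $0111\ldots$. These tails contribute $(2/3)^k$ and $2(2/3)^k$, respectively, to the second coordinate. Hence $\Gamma$ is a Cantor set.

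For $t\in[0,1)$, let $\varphi(t)$ be the second coordinate given by the binary expansion of $t$, taken to be terminating when possible. The function $\varphi$ is right continuous, and it is continuous at nondyadic points. By the comparison of tails just made, it is lower semicontinuous. In $\mathbb R\times\mathbb R^{d-1}$ set
$$Z=\{(t,y):(t,\|y\|)\in\Gamma\},\qquad D=\{(t,y):0<t<1,\ \|y\|<\varphi(t)\}.$$
The set $D$ is open and nonempty. The compact set $Z$ has dimension at most $d-2$, since $Z\setminus\{0\}$ is homeomorphic to $(\Gamma\setminus\{0\})\times S^{d-2}$. Points with nondyadic $t$ are dense in $Z$, so $Z$ lies in the closure of the complement of $\overline D$.

The convex function $\Phi(t,y)=\max\{|t+5|,\|y\|\}-5$ equals $t$ on an open neighborhood of $\overline D\cup Z$. In this neighborhood, but outside $\overline D$, choose disjoint closed balls with radii tending to zero, whose centers $x_j$ accumulate exactly on $Z$. Choose a smooth function $b_j$ supported inside the $j$th ball such that
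$$|\partial_tb_j|\le1-1/j,\qquad\partial_tb_j(x_j)=-1+1/j,\qquad\|\nabla_yb_j\|\le1/j.$$
A product bump which is thin enough in the variable $t$ has these properties.

Let $f=\Phi+\sum b_j$. This function is Lipschitzian and coercive. It is the composition of $\Phi$ with the homeomorphism $(t,y)\mapsto(t+\sum b_j(t,y),y)$, so it has no spurious valleys. Since $\nabla f(x_j)\to0$, and $\partial_tf>0$ on the balls, we have $K=Z\cup\{(-5,0)\}$.

We verify B(ii). Off $Z$, the function $f$ is locally smooth or convex. On $Z$ we have $f^0(x,(0,v))=0$ for every $v$, because $\|\nabla_yb_j\|\le1/j$. By (2.1), applied in both time directions, it is therefore enough to prove that a Lipschitzian curve $(t(\tau),y(\tau))$ satisfies $t'(\tau)=0$ for almost all $\tau$ at which it lies in $Z$.

If this fails, then $t(\cdot)$ is bi-Lipschitzian on a set of such $\tau$ of positive measure. Consequently $\varphi$ is Lipschitzian on a set $A\subset[0,1]$ of positive measure. By the Lebesgue density theorem, $A$ fills more than half of some dyadic interval of length $2^{1-k}$, for arbitrarily large $k$. So $A$ contains two points which differ only in the $k$th digit. The difference quotient of $\varphi$ at these points is $(4/3)^k$, a contradiction.

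Finally, consider a trajectory of $V\in\mathcal A_0$ which starts in $D$. Since $f=t$ on $\overline D$, its first coordinate does not increase while it stays in $D$. If it reaches $\partial D$ for the first time at $(t_*,y_*)$, then right continuity gives $\|y_*\|\le\varphi(t_*)$. As this point is not in $D$ and $\varphi(0)=0$, equality holds, so the point lies in $Z$. Since $f\ge0>\inf f$ on $\overline D$, no $V\in\mathcal A_0$ minimizes $f$ from a point of $D$.

In the remaining examples $X=\mathbb R\times H$, where $H$ is an infinite-dimensional Hilbert space, and $x=(s,y)$.

**Example 5.2.** *The space $\mathcal A_0$ cannot be replaced by $\mathcal A_c$ in Theorem 4.2.*

Let $f(s,y)=g(s)+\|y\|^2$, where $g$ is a coercive $C^1$ function with $g'<0$ on $(-\infty,-2)$, $g'=0$ on $[-1,1]$, and $g'>0$ on $(-2,-1)\cup(1,\infty)$. Then B(i)–B(iii) hold, and the sublevel sets of $f$ are connected.

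The field $Vx=-\max\{0,1-\|x\|\}\,x$ belongs to $\mathcal A_c$. Every field which differs from $V$ by less than $1/4$ on the unit ball points strictly inward on the sphere of radius $1/2$. Its trajectories from $B(0,1/2)$ stay in this ball, where $f\ge g(0)>\inf f$.

The last two examples are based on the function $f_0$ of (1.2). Set
$$u(s,y)=\|y\|^2-s^3,\qquad\Sigma=\{0<s\le1,\ s^3\le\|y\|^2\le2s^3\}.$$
Since $\nabla u=\nabla f_0-(6s^2+4s^3,0)$, for $v=(v_1,v_2)\in\mathbb R\times H$ we have
$$\langle\nabla u,v\rangle\le\langle\nabla f_0,v\rangle+10s^2|v_1|\quad\text{on }\Sigma. \tag{5.1}$$
In both examples, $f=f_0$ for $s\notin(0,1)$, $f\ge0>\inf f$ for $s\ge0$, and the origin is critical. Put
$$\Omega=\{u<0,\ f<2\},\qquad\mathcal S=\{V\in\mathcal A_0:\langle\nabla u(x),Vx\rangle\le0\text{ on }\Sigma\}.$$

Then *no $V\in\mathcal S$ minimizes $f$ from a point of the nonempty open set $\Omega$.* Indeed, a point other than the origin at which $u=0$ and $f<2$ has $0<s<1$. Near such a point, $\{u\ge0\}$ is contained in $\Sigma$, where $u$ does not increase along trajectories. So a trajectory from $\Omega$ stays in $\{u\le0\}\subset\{s\ge0\}$ unless it reaches the origin.

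**Example 5.3.** *Assumption B(ii) cannot be omitted from Theorem 4.2, even if $f$ has only two critical points.*

Choose a smooth function $\chi$, supported in $[1/2,3]$, which equals $1$ near $[1,2]$. Choose $\kappa>0$ with $\kappa\sup|\chi'|\le1/2$. As in Rockafellar's well-known construction (see [9]), take a measurable set $A\subset[0,1]$ such that both $A$ and its complement meet every subinterval in positive measure. We may arrange that $A$ fills exactly half of each interval of a fine, locally finite partition of $(0,1]$. For a sufficiently fine partition, the function
$$g(s)=10\int_0^s(2\cdot\mathbf 1_A-1)$$
satisfies $|g(s)|\le\kappa s^3$ and $g(1)=0$. Moreover, $g^0(s,h)=10|h|$ on $(0,1)$. Define
$$f(s,y)=f_0(s,y)+\chi(\|y\|^2/s^3)\,g(s)\quad\text{for }0<s<1,$$
and $f=f_0$ elsewhere.

The added term is bounded and Lipschitzian, and it vanishes near each point $(s,0)$ with $s\ne0$. The derivative of $f$ with respect to $\|y\|$ is at least $\|y\|$. It follows that B(i) holds and that $K=\{0,(-3/4,0)\}$. The origin is not a local minimizer. By Lemma 2.1(c), whose proof uses only B(i), there are no spurious valleys.

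At points of $\Sigma$ with $s<1$ we have $f^0(x,v)=\langle\nabla f_0,v\rangle+10|v_1|$. By (5.1) and continuity, $\mathcal A_0=\mathcal S$. So no field in $\mathcal A_0$ minimizes $f$ from a point of $\Omega$.

**Example 5.4.** *Let $f=f_0$ and $x_0\in\Omega$. The set of $V\in\mathcal A_0$ which do not minimize $f$ from $x_0$ is of the first category, but it is not $\sigma$-porous with respect to $(\rho_w,\rho_s)$.*

The first assertion follows from Theorem 4.2. For the second we need only the following consequence of the definition in [2]. If $\mathcal E$ is porous, then there is $\alpha>0$ such that, for each $V$ and all small $r>0$, some $W$ with $\|W-V\|_\infty\le r$ has uniform distance at least $\alpha r$ from $\mathcal E$.

Suppose that the nonempty closed set $\mathcal S$ is covered by countably many porous sets. By Baire's theorem, the strong closure of one of them, $\mathcal E$, contains a nonempty relatively strongly open set $\mathcal S'\subset\mathcal S$. Take $V_0\in\mathcal S'$ and put
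$$Vx=\lambda(x)V_0x-\eta\,\big(0,\ y/\max\{1,\|y\|\}\big).$$
Here $\eta>0$, and $\lambda:X\to[0,1]$ is continuous, vanishes near the origin, and equals $1$ outside a small ball about it. Since $V_0$ vanishes at the origin, $V\in\mathcal S'$ if $\eta$ and the ball are small enough. On $\Sigma$ we have
$$\langle\nabla u,Vx\rangle\le-\eta\|y\|^2,\qquad\|\nabla u\|\le5\|y\|.$$

Let $W\in\mathcal A_0$ satisfy $\|W-V\|_\infty\le r$, and define on $\Sigma$
$$\beta(x)=\frac{\max\{0,\langle\nabla u,Wx\rangle\}}{2\|y\|}.$$
By (5.1), $\beta(x)\le5\|y\|^{1/3}\|Wx\|$. If $\beta(x)>0$, then $\eta\|y\|^2\le5r\|y\|$, so $\|y\|\le5r/\eta$. For small $r$ this forces $\lambda(x)=0$, and hence $\|Wx\|\le6r$. Thus
$$0\le\beta\le30\,(5/\eta)^{1/3}r^{4/3}.$$

Set $\beta=0$ on $\{y=0\}$. Then $\beta$ is continuous on the closed set $\Sigma\cup\{y=0\}$, and we extend it continuously to $X$ with the same bounds. The field $Wx-\beta(x)(0,y/\|y\|)$, taken to be $Wx$ when $y=0$, belongs to $\mathcal S$. For small $r$ it belongs to $\mathcal S'$. So every $W$ within distance $r$ of $V$ lies within $O(r^{4/3})$ of $\mathcal E$. This contradicts the porosity of $\mathcal E$.
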